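# Weight Averaging Cancels Quantization Error That Learning-Rate Decay Cannot

Claude

*Autonomous unpublished manuscript*

## Abstract

Language models trained at a constant learning rate and then averaged are slightly worse in full precision than models trained with learning-rate decay, yet they can be better after post-training quantization (PTQ). We prove that this reversal arises from a cancellation. Averaging moves a network in the direction opposite to quantization, and the two effects offset each other when the dispersion of the checkpoints equals the distortion of the quantizer. We derive this rule from the training dynamics in three settings.

For wide networks of any depth trained with isotropic gradient noise, the matched average has a better exponent of loss against precision than the last iterate of any decay schedule of comparable length. For plain SGD on networks with one wide layer, it makes PTQ asymptotically lossless at a fixed bit width. In a teacher–student model this happens above a sharp bit threshold, below which no training method succeeds, while decay incurs an error at every finite bit width. For regular models of fixed size, the matched average attains the leading gain of quantization-aware training, and decay attains none of it.

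## 1 Introduction

A pretraining run can end in two standard ways. One can decay the learning rate (LR) and keep the last iterate, or hold the LR constant and output

$$
\theta^w=\sum_t w_t\theta_t,\qquad w_t\ge0,\quad \sum_t w_t=1 .
$$

Catalan-Tatjer et al. (2026) found that decay is better in full precision, while averaging can be better after low-bit quantization. Wang et al. (2026) found that the best kernel $w$ also changes with precision, and explained this through a trade-off between lag and noise. Their model postulates the checkpoint statistics, and its theorems compare averaging kernels only with one another. Three questions remain. Why can averaging beat decay after quantization? Could a better schedule close the gap? How close does averaging come to quantization-aware training (QAT)?

We answer these questions by following the interaction between weight noise and nonlinearity. Zero-mean weight noise of variance $V$ shifts the outputs of a nonlinear network systematically, by about $VD$ for some vector $D$. During training, gradient steps repair the shift caused by the training noise. Averaging scales the noise variance quadratically but scales the repair linearly. For example, the midpoint of two checkpoints keeps a quarter of the variance accumulated between them and half of the repair. The surplus repair can then absorb rounding noise.

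For a general kernel, the surplus equals the *dispersion* $S(w)$, the mean squared distance from the checkpoints to their average. If the quantizer $Q$ has squared error $q$, then

$$
f\bigl(Q(\theta^w)\bigr)-\sum_t w_t f(\theta_t)\;\approx\;\bigl(q-S(w)\bigr)D. \tag{1}
$$

A last iterate has $S=0$ under every schedule. An average can have $S=q$.

Our contributions are as follows.

1. **Cancellation at any depth.** We prove Eq. (1) for wide multilayer networks with all hidden layers quantized, with constants independent of the width (Theorem 4.1). The matched average has loss $O(q^{2+\alpha})$ for an explicit $\alpha\in(0,1]$. When $D$ does not vanish, decay has loss $\Theta(q^2)$.

2. **Lossless PTQ from plain SGD.** For networks with one wide layer and no injected noise, we compute the quantized loss of every kernel and every admissible schedule at every precision (Theorem 4.2). For a noisy-neuron teacher, averaging followed by PTQ reaches the information-theoretic limit at every bit width. Excess loss $\varepsilon$ then needs $O(1)$ bits per weight with averaging and at least $\frac14\log_2(1/\varepsilon)-O(1)$ with decay (Theorem 4.3).

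3. **The same rule at fixed size.** For any regular well-specified model, averaged SGD with $S=q$ minimizes the expected quantized loss up to $o(q^2)$. Decay obtains none of the order-$q^2$ gain (Theorem 4.4).

To our knowledge, these are the first proofs that averaging outperforms LR decay after quantization. They concern idealized models, whose scope is discussed in Appendix B.

## 2 Related Work

**Learning-rate decay.** Averaging and decay have been compared in full precision, mostly on quadratics (Sandler et al., 2023; Meterez et al., 2026). Chen et al. (2026) report that decay remains ahead in LLM pretraining, contrary to the quadratic prediction. Catalan-Tatjer et al. (2026) and Watts et al. (2026) relate schedules to sharpness and PTQ error empirically. The effect studied here is absent from linear regression, where $D=0$.

**Post-training quantization.** Layerwise methods such as GPTQ (Frantar et al., 2023) reduce the error of rounding given weights. Quantization is known to shift activation statistics, and the shift can be corrected afterwards (Nagel et al., 2019; Finkelstein et al., 2019). QAT can instead train under simulated rounding noise (Défossez et al., 2022). We show that a run that never sees the quantizer already contains such a correction.

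**Weight averaging.** Izmailov et al. (2018) noted that averaging weights and averaging predictions differ at second order. Jordan et al. (2023) described the related collapse of activation variance. Equation (1) sets this discrepancy against the quantization bias. Dieuleveut et al. (2020) expanded the bias of averaged constant-step SGD, and Nitanda et al. (2023) related averaged SGD to a noise-smoothed objective. These two works are the closest predecessors of Theorem 4.4, whose part (ii) adapts the former expansion.

**High-dimensional SGD.** Our Gram-matrix equations follow Saad and Solla (1995) and Ben Arous et al. (2022). Their large-width reduction follows the approach of Arnaboldi et al. (2023). We add the correlations between checkpoints and the action of the quantizer.

## 3 Preliminaries

**Notation.** For $x\in\mathbb R^n$, let $|x|_p=(n^{-1}\sum_i|x_i|^p)^{1/p}$, and let $\|x\|$ be the Euclidean norm. The activation $\sigma$ is smooth and not affine, and each of its derivatives of order at least one is bounded. GELU, SiLU, softplus and tanh qualify. Schedules and kernels are deterministic, and quantizer randomness is independent of training.

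**Definition 3.1 (Dithered Rounding).** With step $\Delta$, each weight $\theta$ is replaced by $\Delta\operatorname{round}(\theta/\Delta+\upsilon)-\Delta\upsilon$. The offsets $\upsilon$ are independent, uniform on $[-\frac12,\frac12]$, and known to the decoder. The *distortion* of a row of $n$ weights is $q=n\Delta^2/12$.

The rounding errors are i.i.d. uniform on $[-\Delta/2,\Delta/2]$ and independent of the input (Schuchman, 1964). Each extra bit divides $q$ by four. When the network normalizes its rows, we can treat a larger class of quantizers.

**Definition 3.2 (Row Quantizer).** A row quantizer with distortion $q\in[0,1)$ is a random map $Q$ of the unit sphere of $\mathbb R^d$, drawn independently for each row, such that for all sequences of unit vectors $\theta,e$,

$$
\langle Q(\theta),e\rangle-\sqrt{1-q}\,\langle\theta,e\rangle\to0\quad\text{in probability as }d\to\infty .
$$

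Rows are normalized before $Q$ is applied.

There are three basic examples.

- Dithered rounding with distortion $q_0$, followed by normalization, has $q=q_0/(1+q_0)$.
- Taking signs in a uniformly random orthonormal basis uses one bit per weight and has $q=1-2/\pi$.
- Choosing the nearest of $2^{bd}$ independent uniform codewords uses $b$ bits per weight and has $q=4^{-b}$.

The first two values follow from the law of large numbers. The third follows from the standard cap estimate for a uniform unit vector $u$ and a fixed $t\in(0,1)$:

$$
\mathbb P(\langle u,e\rangle\ge t)=(1-t^2)^{d/2+o(d)}. \tag{2}
$$

In the last two examples, the part of $Q(\theta)$ orthogonal to $\theta$ has a uniformly random direction, so it does not contribute to the limit.

## 4 Matching Dispersion to Distortion

We first prove Eq. (1) for deep networks at small distortion (Section 4.1). We then remove the small-distortion condition and the injected noise for networks with one wide layer (Sections 4.2 and 4.3). Finally, we remove the width limit (Section 4.4).

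### 4.1 Cancellation in deep networks

Consider a network of depth $L$ and width $n$, with the output scaling used for feature learning (Yang and Hu, 2021):

$$
h_0=x,\qquad z_l=W_lh_{l-1},\qquad h_l=\sigma(z_l),\qquad f(\theta;x)=a^\top h_L/n .
$$

The $n\times n$ matrices $\theta=(W_1,\dots,W_L)$ are trained and quantized by Definition 3.1. The readout $a$ is fixed. Write $\|\theta\|=\max_l\|W_l\|_{\rm op}$, and let $\beta_l=n\,\partial f/\partial h_l$ be the backpropagated vectors.

For $N$ examples $(x_\mu,y_\mu)$, let $r(\theta)=(f(\theta;x_\mu)-y_\mu)_\mu$ and $\mathcal E(\theta)=\frac12\|r(\theta)\|^2$. Training continues from a checkpoint $\theta_0$ by

$$
\theta_{t+1}=\theta_t-\eta_t\bigl(\nabla\mathcal E(\theta_t)+\nu\,\Xi_t\bigr),
$$

where $\nu>0$ and the entries of the $\Xi_t$ are independent $\mathcal N(0,1/n)$. The checkpoint may have learned arbitrary features. We require only the following bounds.

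**Assumption 4.1 (Regular Checkpoint).** There are $K\ge1$ and $p\in(2,\infty]$, independent of $n$, with the following properties. First, $\|\theta_0\|\le K$. Second, every training input is *regular*, meaning that $|x|_2\le K$ and $|\beta_l(\theta_0;x)|_p\le K$ for $1\le l\le L$. Third, the tangent kernel $\Theta_{\mu\mu'}=\langle\nabla f(\theta_0;x_\mu),\nabla f(\theta_0;x_{\mu'})\rangle$ satisfies $\Theta\succeq I/K$.

Set $\alpha=1-2/p$. With $j$ ranging over all weights, define

$$
D(x)=\frac1{2n}\sum_j\partial_j^2f(\theta_0;x),\qquad
V_t=\nu^2\sum_{s<t}\eta_s^2,\qquad
S(w)=\frac12\sum_{s,t}w_sw_t|V_s-V_t| .
$$

Write $D=(D(x_\mu))_\mu$. The number $S(w)$ can be read off the checkpoints: in every layer it is the limit of $n^{-1}\sum_tw_t\|W_{l,t}-W_l^w\|_F^2$.

**Theorem 4.1 (Cancellation at Any Depth).** Under Assumption 4.1, there are $C$ and $\varepsilon_0>0$, depending only on $L,\sigma,K,p,N$, with the following property. Fix $\tau,\eta\in(0,\varepsilon_0]$, any number of steps $T$, any schedule $0<\eta_t\le\eta$, and any kernel $w$. Suppose that $q$, $V_T$ and $\|r(\theta_0)\|$ are at most $\tau$. Then each of the following holds with probability tending to one as $n\to\infty$.

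**(i) Cancellation:** for any regular input $x$, in the training set or not,

$$
\Bigl|f\bigl(Q(\theta^w);x\bigr)-\sum_tw_tf(\theta_t;x)-\bigl(q-S(w)\bigr)D(x)\Bigr|\le C\tau^{1+\alpha/2}.
$$

**(ii) Fit:** $\max_t\|r(\theta_t)\|\le\|r(\theta_0)\|+C\eta\nu^2$.

The two parts together separate averaging from decay.

**Corollary 4.1 (Different Exponents).** Under Assumption 4.1, fix $A\ge5$ and let $q$ be small enough. Suppose that $\eta\le\varepsilon_0$ and that $\|r(\theta_0)\|$ and $\eta\nu^2$ are at most $q^{1+\alpha/2}$. With probability tending to one:

- A run at constant LR $\eta$ with $V_T\le5q$ has a kernel with $S(w)=q$, and $\mathcal E(Q(\theta^w))=O(q^{2+\alpha})$.
- Any schedule with $\eta_t\le\eta$ and $V_T\le Aq$ has $\mathcal E(Q(\theta_T))=\frac12q^2\|D\|^2+O(q^{2+\alpha/2})$.

The second case includes every decay schedule that runs at most $A/5$ times as long as the averaged run. If $\|D\|$ is bounded below, the ratio of the two losses diverges as $q\to0$.

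Applying Theorem 4.1 without quantization gives the opposite ranking. The matched average then has residual about $-qD$, while the last iterate fits the data up to $O(q^{1+\alpha/2})$.

The theorem also ranks kernels. Take $M$ checkpoints with noise variance $\bar V$ between neighbors. If $s_j$ is the mass on the $j$ oldest checkpoints, then $S=\bar V\sum_js_j(1-s_j)$, which gives Table 1.

**Table 1.** Dispersion of classical kernels.

| Kernel | $S/\bar V$ | $M=10$ |
|---|---|---|
| Last iterate | $0$ | $0$ |
| Linear (WMA) | $\frac{(M-1)(M+2)(2M+1)}{15M(M+1)}$ | $1.37$ |
| Uniform (LAWA) | $\frac{M^2-1}{6M}$ | $1.65$ |

To leading order, the kernel whose dispersion is closer to $q$ wins. For $M=10$, LAWA beats WMA when $q$ exceeds about $1.51\bar V$ and loses at finer precision. This is the direction of the reversal observed by Wang et al. (2026).

### 4.2 Exact cancellation under plain SGD

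We now let the noise come only from sampling the data. Let $x\sim\mathcal N(0,I_d)$. Let $y$ depend on $x$ only through $Ux$, where $U$ has $d_0$ orthonormal rows. The law of $(Ux,y)$ does not depend on $d$ and has all moments.

The network has $J$ groups of $k$ normalized neurons, followed by a head with a fixed number of parameters $a$:

$$
z_{gi}=\frac{\langle\theta_{gi},x\rangle}{\|\theta_{gi}\|},\qquad
h_g=\frac1k\sum_{i=1}^k\sigma(z_{gi}),\qquad
\mathcal R(\theta,a)=\mathbb E\,\ell(h,a,y).
$$

The function $\ell$ combines the head, which may have any depth, with the loss. It is smooth in $(h,a)$. It and its derivatives are polynomially bounded in $(h,y)$, locally uniformly in $a$.

The rows start independent and uniform on the sphere, and the head starts at $a_0$. Each step uses one fresh sample:

$$
\theta_{gi}\leftarrow\operatorname{normalize}\Bigl(\theta_{gi}-\frac{\gamma_tk}{d}\nabla_{\theta_{gi}}\ell\Bigr),\qquad
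a\leftarrow a-\frac{\gamma_t}{d}\nabla_a\ell .
$$

All $Jkd$ row weights are quantized by Definition 3.2, and the head keeps its final value.

A schedule is *admissible* if $0\le\gamma_t\le\gamma$ and its total time $s=\sum_t\gamma_t/d$ stays bounded as $d\to\infty$. The bound is arbitrary. Thus every schedule with peak $\gamma$ and $O(d)$ steps is admissible, with any warmup, decay, restarts or stopping time fixed in advance.

At infinite width, a group is described by its mean row $v_g$, with $\|v_g\|\le1$. For an independent $\zeta\sim\mathcal N(0,1)$, put

$$
z_g=\langle v_g,x\rangle+\sqrt{1-\|v_g\|^2}\,\zeta,\qquad h_g=\mathbb E_\zeta\,\sigma(z_g).
$$

Call the resulting loss $\mathcal R_\infty(v,a)$. The noiseless dynamics are

$$
\dot v_g=-(I-v_gv_g^\top)\nabla_{v_g}\mathcal R_\infty,\qquad
\dot a=-\nabla_a\mathcal R_\infty,\qquad (v,a)(0)=(0,a_0). \tag{3}
$$

By rotational symmetry, $v_g(s)$ stays in the row space of $U$, so this trajectory does not depend on $d$.

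**Assumption 4.2 (Stable Interior Limit).** In dimension $d_0+J$, the flow (3) converges to a point $(v^*,a^*)$ with $\nabla^2\mathcal R_\infty\succ0$. For every $g$, we have $\|v_g^*\|<1$, and $\partial\ell/\partial h_g$ is not almost surely zero at this point.

Section 4.3 verifies this assumption for a concrete problem. At constant LR $\gamma$, save checkpoints at steps $\lfloor t_jd/\gamma^2\rfloor$, where $0<t_1<\dots<t_M$ are fixed. Each group may use its own kernel $w$. With expectations taken at $(v^*,a^*)$, define

$$
\omega_g=\frac{\mathbb E\bigl[(\partial\ell/\partial h_g)^2\operatorname{Var}_\zeta\sigma'(z_g)\bigr]}{2(1-\|v_g^*\|^2)}>0,\qquad
S_g=(1-\|v_g^*\|^2)\sum_{i,j}w_iw_j\bigl(1-e^{-\omega_g|t_i-t_j|}\bigr).
$$

The proof shows that $S_g$ is the limiting dispersion of each row in group $g$.

Write $X\simeq Y$ if for every $\varepsilon>0$ there are $k_0,\gamma_0$ such that, for all $k\ge k_0$ and $0<\gamma\le\gamma_0$, we have $\mathbb P(|X-Y|>\varepsilon)\to0$ as $d\to\infty$. The thresholds $k_0,\gamma_0$ will not depend on the schedule.

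**Theorem 4.2 (Quantized Loss at Every Precision).** Under Assumption 4.2, every row quantizer with distortion $q$ satisfies the following.

**(i) Averaging:**

$$
\mathcal R\bigl(Q(\theta^w),a\bigr)\simeq\mathcal R_\infty\Bigl(\Bigl(\sqrt{\tfrac{1-q}{1-S_g}}\;v_g^*\Bigr)_g,\;a^*\Bigr).
$$

If $q<1-\max_g\|v_g^*\|^2$, the times and kernels can be chosen so that $S_g=q$ for all $g$. The quantized loss is then $\simeq\mathcal R_\infty(v^*,a^*)$, the converged full-precision loss.

**(ii) Schedules:** the last iterate of any admissible schedule with total time $s$ satisfies

$$
\mathcal R\bigl(Q(\theta_T),a\bigr)\simeq\mathcal R_\infty\bigl(\sqrt{1-q}\;v(s),\,a(s)\bigr).
$$

Quantization shrinks the learned signal by $\sqrt{1-q}$, and averaging amplifies it by $1/\sqrt{1-S_g}$. A schedule only selects a point on the curve (3).

Training never uses the quantizer. A set of checkpoints that matches one precision therefore matches every finer precision as well, after changing the kernel.

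### 4.3 A sharp bit threshold

Take one group, no head, and $\ell=\frac12(h-y)^2$. The labels come from a noisy neuron,

$$
y=\sigma\bigl(\rho\langle u,x\rangle+\sqrt{1-\rho^2}\,\xi\bigr),\qquad 0<\rho<1,
$$

where $u$ is uniform on the sphere and $\xi\sim\mathcal N(0,1)$ is independent noise. Let $\sigma_j$ be the coefficients of $\sigma$ in the orthonormal Hermite basis. Write $\mathcal E(\theta)$ for the excess of the loss over the Bayes loss, and set

$$
\Psi(m)=\frac12\sum_{j\ge1}\sigma_j^2(\rho^j-m^j)^2 .
$$

**Theorem 4.3 (Lossless PTQ and Its Threshold).** If $\sigma_1\ne0$, then Assumption 4.2 holds, and so do the following statements.

**(i) Averaging:**

$$
\mathcal E(Q(\theta^w))\simeq\Psi\Bigl(\rho\sqrt{\tfrac{1-q}{1-S}}\Bigr),
$$

and every $S\in[0,1-\rho^2)$ is attainable. The infimum over $S$ is $\Psi(\min\{\rho,\sqrt{1-q}\})$. If $q<1-\rho^2$, the value zero is attained at $S=q$.

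**(ii) Schedules:** for every admissible schedule, $\mathcal E(Q(\theta_T))\simeq\Psi(m)$ for some $0\le m\le\rho\sqrt{1-q}$. For all such $m$,

$$
\Psi(m)\ge\Psi\bigl(\rho\sqrt{1-q}\bigr)\ge\sigma_1^2\rho^2q^2/8 .
$$

**(iii) Any accurate network:** for weights of any fixed width, produced by any algorithm,

$$
\sqrt{\mathcal E(\theta)}+\sqrt{\mathcal E(Q(\theta))}\ge\sqrt{\Psi\bigl(\rho\sqrt{1-q}\bigr)}-o_{\mathbb P}(1).
$$

**(iv) Converse:** suppose each row of a network of fixed width lies in a codebook of at most $2^{bd}$ vectors, chosen independently of $u$. However the rows are selected,

$$
\mathcal E(\theta)\ge\Psi\bigl(\min\{\rho,\sqrt{1-4^{-b}}\}\bigr)-o_{\mathbb P}(1).
$$

For the random-codebook quantizer, parts (i) and (iv) agree at every $b$. No form of QAT with such codebooks can therefore improve on averaging followed by PTQ. The threshold for lossless quantization is

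$$
b^*=\frac12\log_2\frac1{1-\rho^2},
$$

which is the Shannon capacity of the Gaussian channel inside the teacher. If $\rho^2<2/\pi$, the one-bit sign quantizer is already lossless.

By Eq. (2), every $b$-bit row quantizer has $q\ge4^{-b}$. Part (ii) then shows that a schedule needs $b\ge\frac14\log_2(\sigma_1^2\rho^2/8\varepsilon)$ to reach excess loss $\varepsilon$.

Part (iii) locates the obstruction: no network has vanishing error both before and after quantization. Rescaling the output does not repair a converged network either. Quantization multiplies Hermite degree $j$ by $(1-q)^{j/2}$, and the target contains at least two nonconstant degrees.

### 4.4 Models of fixed size

At finite width, rounding also causes zero-mean output noise, which cannot be cancelled. The natural benchmark is then the noise-injection QAT objective

$$
\mathcal R_q(\theta)=\mathbb E\,\mathcal R(Q(\theta)).
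$$

Here $Q$ is dithered rounding, and both $q=\Delta^2/12$ and the dispersion are measured per coordinate.

**Assumption 4.3 (Regular Model).** The loss $\mathcal R$ is $C^4$ near a critical point $\theta^*$ with Hessian $H\succ0$. Near $\theta^*$, the i.i.d. stochastic gradients are unbiased, uniformly bounded and uniformly Lipschitz. Their covariance at $\theta^*$ is $\kappa H$, with $\kappa>0$. SGD is projected onto a sufficiently small fixed ball around $\theta^*$.

The covariance condition is the information identity. It holds for a well-specified likelihood, with $\kappa$ the inverse batch size. Put

$$
\chi=\nabla\operatorname{Tr}\nabla^2\mathcal R(\theta^*),\qquad \Gamma=\chi^\top H^{-1}\chi .
$$

**Theorem 4.4 (Averaging Attains the QAT Gain).** Under Assumption 4.3, fix $A>0$ and let $q\to0$.

**(i) QAT:** the minimum of $\mathcal R_q$ over the ball is $\mathcal R_q(\theta^*)-\Gamma q^2/8+o(q^2)$.

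**(ii) Averaging:** at a constant LR $0<\eta\le Aq$, let $S=\kappa\eta/2$. Almost surely, every limit point $\bar\theta$ of the uniform averages satisfies

$$
\mathcal R_q(\bar\theta)=\min\mathcal R_q+\frac\Gamma8(q-S)^2+o(q^2).
$$

**(iii) Schedules:** uniformly over schedules of any length with $0\le\eta_t\le Aq$ and $\sum_t\eta_t\ge\log^2(1/q)$,

$$
\mathbb E\,\mathcal R_q(\theta_T)\ge\min\mathcal R_q+\frac\Gamma8q^2-o(q^2).
$$

Here $S$ is again the dispersion to leading order, and matching it to $q$ means $\eta=\Delta^2/(6\kappa)$. The proof also shows that averaging lowers the Hessian trace by $S\Gamma/2$ and raises the full-precision loss by $S^2\Gamma/8$, relative to $\theta^*$ and to leading order. When $\Gamma>0$, the average is therefore flatter than a fully decayed model and slightly worse in full precision. After quantization it is better when $q>S/2$.

## 5 Conclusion

Averaging removes more of the training noise than of the optimizer's compensation for that noise, and the surplus compensation offsets quantization. In all three settings, the kernel should be chosen so that the dispersion of the checkpoints equals the distortion of the quantizer. Both quantities can be measured from the weights without data. In wide networks, the resulting advantage over decay is unbounded, and in the teacher–student model it reaches the limit for any training method.

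## A Theoretical Proofs

### A.1 Deep networks

Fix a regular input. A superscript $0$ denotes evaluation at $\theta_0$. Let $\|\cdot\|_*$ be the sum of the nuclear norms of the layers. It is dual to $\|\cdot\|$ and dominates both that norm and the Frobenius norm.

**Lemma A.1 (Width-Independent Regularity).** Let $\delta=\|\theta-\theta_0\|$, and let $\lesssim$ hide a factor $C(1+\delta)^C$. Then

$$
\|\nabla f\|_*+\frac1n\sum_j|\partial_j^2f|\lesssim1,\qquad
\|\nabla f-\nabla f^0\|_*+\frac1n\sum_j|\partial_j^2f-\partial_j^2f^0|\lesssim\delta^\alpha .
$$

*Proof.* Induction over the layers gives $|h_l|_2\lesssim1$ and $|z_l-z_l^0|_2+|h_l-h_l^0|_2\lesssim\delta$.

The vector $\sigma'(z_l)-\sigma'(z_l^0)$ is bounded in $|\cdot|_\infty$ and is $\lesssim\delta$ in $|\cdot|_2$. Hölder's inequality and interpolation give

$$
\bigl|(\sigma'(z_l)-\sigma'(z_l^0))\odot\beta_l^0\bigr|_2\le|\beta_l^0|_p\,\bigl|\sigma'(z_l)-\sigma'(z_l^0)\bigr|_{2/\alpha}\lesssim\delta^\alpha .
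$$

We have $\beta_L=a$ and $\beta_{l-1}=W_l^\top(\sigma'(z_l)\odot\beta_l)$. Backward induction therefore gives $|\beta_l|_2\lesssim1$ and $|\beta_l-\beta_l^0|_2\lesssim\delta^\alpha$. Both gradient bounds follow from

$$
\nabla_{W_l}f=(\sigma'(z_l)\odot\beta_l)\,h_{l-1}^\top/n,
$$

because $uv^\top/n$ has nuclear norm $|u|_2|v|_2$.

For the second derivatives, put $c_m=\sigma''(z_m)\odot\beta_m$ and $T_{ml}=\partial z_m/\partial z_l$. The chain rule gives

$$
\frac{\partial^2f}{\partial(W_l)_{ii'}^2}=h_{l-1,i'}^2\,H_{li},\qquad
H_{li}=\frac1n\sum_{m\ge l}\sum_{o=1}^n c_{m,o}\,(T_{ml})_{oi}^2 . \tag{4}
$$

We have $|c_m|_2\lesssim1$ and $\|T_{ml}\|_{\rm op}\lesssim1$, so $\sum_i|H_{li}|\lesssim1$. By Cauchy–Schwarz,

$$
|c_m-c_m^0|_1\le C|\beta_m-\beta_m^0|_2+C|z_m-z_m^0|_2\,|\beta_m^0|_2\lesssim\delta^\alpha .
$$

The matrix $T_{ml}$ is a product of weight matrices and matrices $\operatorname{diag}\sigma'(z)$. Replacing one factor at a time gives $n^{-1/2}\|T_{ml}-T_{ml}^0\|_F\lesssim\delta$. Every row of $T_{ml}$ and of $T_{ml}^0$ has norm $\lesssim1$. Hence

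$$
\sum_i|H_{li}-H_{li}^0|\lesssim\sum_{m\ge l}\Bigl(|c_m-c_m^0|_1+|c_m^0|_2\,n^{-1/2}\|T_{ml}-T_{ml}^0\|_F\Bigr)\lesssim\delta^\alpha .
$$

Finally, $|h_{l-1}^2|_1\lesssim1$ and $|h_{l-1}^2-(h_{l-1}^0)^2|_1\lesssim\delta$, with squares taken entrywise. Substituting these bounds into Eq. (4) completes the proof. ∎

The next lemma shows that training noise and rounding noise have the same leading effect.

**Lemma A.2 (Effect of Independent Noise).** Let $E$ have i.i.d. entries of variance $V/n$, with $V\le1$ fixed. Suppose each entry is the sum of a centered Gaussian and an independent centered uniform variable, either of which may be zero. With probability tending to one,

$$
\|E\|\le C\sqrt V,\qquad |f(\theta_0+E)-f(\theta_0)-VD(x)|\le CV^{1+\alpha/2}.
$$

Moreover, $\mathbb P(|f(\theta+E)-f(\theta)|\le CV)\to1$ uniformly over $\|\theta-\theta_0\|\le1$.

*Proof.* Assume $V>0$. The norm bound for matrices with independent sub-Gaussian entries (Vershynin, 2018, Theorem 4.4.5) gives

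$$
\mathbb P\bigl(\|E\|>C\sqrt V(1+t)\bigr)\le2Le^{-nt^2}.
$$

This proves the first claim and bounds every moment of $\|E\|/\sqrt V$.

For $e$ uniform on $[-\Delta/2,\Delta/2]$, integration by parts gives

$$
\mathbb E[e\,\varphi(e)]=\mathbb E\bigl[\tfrac12(\Delta^2/4-e^2)\,\varphi'(e)\bigr].
$$

For a Gaussian, the corresponding multiplier is its variance. Adding the two multipliers yields random variables $\kappa_j\in[0,3V/(2n)]$ with mean $V/n$ such that

$$
\mathbb Ef(\theta+E)-f(\theta)=\int_0^1s\sum_j\mathbb E\bigl[\kappa_j\,\partial_j^2f(\theta+sE)\bigr]\,ds .
$$

By Lemma A.1, the right side is at most $CV$ in absolute value. For $\theta=\theta_0$, replacing $\partial_j^2f(\theta_0+sE)$ by $\partial_j^2f^0$ gives exactly $VD(x)$. The error of this replacement is at most

$$
CV\,\mathbb E\bigl[\|E\|^\alpha(1+\|E\|)^C\bigr]\le CV^{1+\alpha/2}.
$$

The Poincaré inequality for products of Gaussian and uniform laws gives

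$$
\operatorname{Var}f(\theta+E)\le\frac{2V}n\,\mathbb E\|\nabla f(\theta+E)\|_F^2\le\frac{CV}n .
$$

Chebyshev's inequality proves the remaining claims. ∎

**Proof of Theorem 4.1.** Write $\theta_t=\theta_0+B_t+A_t$, where

$$
B_t=-\nu\sum_{s<t}\eta_s\Xi_s,\qquad A_t=-\sum_{s<t}\eta_s\nabla\mathcal E(\theta_s).
$$

Since $T$ is fixed, we may intersect the events from $O(NT)$ applications of Lemma A.2. In particular, $\|B_t\|\le C\sqrt\tau$ for all $t$.

We first bound $A_t$. Fix a small constant $\delta_0\le1/2$. Suppose inductively that $\|\theta_t-\theta_0\|\le\delta_0$ and $\|r_t\|\le C\tau$, where $r_t=r(\theta_t)$. For small $\varepsilon_0$, the point $\theta'=\theta_t-\eta_t\nabla\mathcal E(\theta_t)$ is within $2\delta_0$ of $\theta_0$. Integrating the gradient along this step and using Lemma A.1 gives

$$
r(\theta')=(I-\eta_t\tilde\Theta)r_t,\qquad \|\tilde\Theta-\Theta\|_{\rm op}\le C\delta_0^\alpha .
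$$

Choose $\delta_0$ with $C\delta_0^\alpha\le1/(2K)$, and choose $\varepsilon_0\le1/2$ with $\varepsilon_0\|\Theta\|_{\rm op}\le1$. Then $\|I-\eta_t\tilde\Theta\|_{\rm op}\le1-\eta_t/(2K)$. Applying Lemma A.2 conditionally on $\theta'$ gives

$$
\|r_{t+1}\|\le\Bigl(1-\frac{\eta_t}{2K}\Bigr)\|r_t\|+C\eta_t^2\nu^2 . \tag{5}
$$

Summing Eq. (5) over the steps so far gives

$$
\|r_{t+1}\|+\frac1{2K}\sum_{s\le t}\eta_s\|r_s\|\le\|r_0\|+CV_T\le C\tau .
$$

Thus $\|A_{t+1}\|_*\le C\tau$, with $C$ independent of $t$. It follows that $\|\theta_{t+1}-\theta_0\|\le C\sqrt\tau\le\delta_0$, which closes the induction. Since $\eta_t^2\le\eta\eta_t$, Eq. (5) also gives $\|r_t\|\le\max\{\|r_0\|,\,2KC\eta\nu^2\}$. This proves (ii).

Next, let $E$ be as in Lemma A.2 with $V\le2\tau$. Let $A$ satisfy $\|A\|\le C\tau$; it may depend on $E$. Lemma A.1 gives

$$
f(\theta_0+E+A)-f(\theta_0+E)=\langle\nabla f^0,A\rangle+O(\tau^{1+\alpha/2}).
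$$

Combining this with Lemma A.2 yields

$$
f(\theta_0+E+A)=f(\theta_0)+VD(x)+\langle\nabla f^0,A\rangle+O(\tau^{1+\alpha/2}). \tag{6}
$$

Equation (6) applies to $\theta_t$ with $(E,A,V)=(B_t,A_t,V_t)$. It also applies to $Q(\theta^w)$ with $E=\sum_tw_tB_t+e$ and $A=\sum_tw_tA_t$, because the rounding error $e$ is independent of training. In that case

$$
V=\sum_{s,t}w_sw_t\min\{V_s,V_t\}+q=\sum_tw_tV_t-S(w)+q .
$$

Subtract the $w$-average of the first expansions from the second. The terms linear in $A_t$ cancel, which proves (i).

Finally, $\|A_t\|_F\le C\tau$. Only $B_t$ therefore contributes to the limit of $n^{-1}\sum_tw_t\|W_{l,t}-W_l^w\|_F^2$, and this limit is $S(w)$ by the law of large numbers. ∎

**Proof of Corollary 4.1.** One step at LR $\eta$ adds variance at most $q$. The first $T$ with $V_T\ge4q$ therefore has $V_T\le5q$. Weights $\lambda$ and $1-\lambda$ on $\theta_0$ and $\theta_T$ give $S=\lambda(1-\lambda)V_T$, which equals $q$ for some $\lambda$. Theorem 4.1 with $\tau=Aq$ gives

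$$
r(Q(\theta^w))=(q-S(w))D+O(q^{1+\alpha/2}).
$$

Take $S=q$ for the average and $S=0$ for a last iterate. ∎

### A.2 Plain SGD

Index the rows by a single letter $i$. Stack the rows of $U$ and the $\theta_i$ into a matrix $\mathbf V$, and let $\mathbf G=\mathbf V\mathbf V^\top$. For row $i$ in group $g$, put

$$
\delta_i=\frac{\partial\ell}{\partial h_g}\,\sigma'(z_i),\qquad
\psi_i=k\nabla_{\theta_i}\ell=\delta_i(x-z_i\theta_i),\qquad
\mathbf C_{ij}=\mathbb E[\delta_i\delta_j].
$$

The part of $x$ orthogonal to the rows of $U$ is independent of $(Ux,y)$. Gaussian integration by parts in that part gives

$$
\mathbb E\psi_i=U^\top\mathbb E[\delta_i\,Ux]+\sum_j\mathbb E\Bigl[\frac{\partial\delta_i}{\partial z_j}\Bigr](I-U^\top U)\theta_j-\mathbb E[\delta_iz_i]\,\theta_i .
$$

This formula defines a matrix $\mathbf B=\mathbf B(\mathbf G,a,\gamma_t)$ such that row $i$ of $\mathbf B\mathbf V$ is $\mathbb E\psi_i+\frac{\gamma_t}2\mathbf C_{ii}\theta_i$. The rows of $\mathbf B$, and the rows and columns of $\mathbf C$, that correspond to $U$ are zero.

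These coefficients are locally Lipschitz in $(\mathbf G,a)$, even where $\mathbf G$ is singular. Indeed, given $(Ux,y)$, they involve only smooth functions of the Gaussian vector $z$. Gaussian interpolation bounds the change of their expectations by a constant times the change in the mean and covariance of $z$.

**Lemma A.3 (Gram Dynamics).** Fix $k$ and $\gamma$. Assign duration $\gamma_t/d$ to step $t$, and let $\gamma(s)$ be the LR at time $s$. Consider

$$
\dot{\mathbf G}=-\mathbf B\mathbf G-\mathbf G\mathbf B^\top+\gamma(s)\mathbf C,\qquad
\dot a=-\mathbb E\nabla_a\ell,\qquad (\mathbf G,a)(0)=(I,a_0). \tag{7}
$$

On bounded time intervals where the solution is bounded uniformly in $d$, SGD stays uniformly within $o_{\mathbb P}(1)$ of it. For fixed $s\ge s'$, the matrix $\mathbf V(s)\mathbf V(s')^\top$ is within $o_{\mathbb P}(1)$ of the solution of

$$
\partial_s\mathbf G(s,s')=-\mathbf B(s)\,\mathbf G(s,s'),\qquad \mathbf G(s',s')=\mathbf G(s'). \tag{8}
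$$

*Proof.* Stop the process when $a$ leaves a ball that contains the solution with a margin of one. Let $\epsilon=\gamma_t/d$. Since $\psi_i\perp\theta_i$, one step gives

$$
\theta_i^+=(\theta_i-\epsilon\psi_i)\bigl(1+\epsilon^2\|\psi_i\|^2\bigr)^{-1/2}.
$$

In every $L^p$, we have $\langle\psi_i,e\rangle=O(1)$ for a unit vector $e$ determined by the past, and

$$
\epsilon^2\langle\psi_i,\psi_j\rangle=\epsilon\gamma_t\delta_i\delta_j+O(\epsilon d^{-1/2}).
$$

Expand $\langle\theta_i^+,\theta_j^+\rangle$ and $\langle\theta_i^+,e\rangle$, where $e$ is a row of $U$ or of $\mathbf V(s')$. All increments are $O(\epsilon)$ in $L^2$. Their conditional means equal $\epsilon$ times the right sides of Eqs. (7) and (8), up to $O(\epsilon d^{-1/2})$.

The possible Gram matrices form a closed convex set, which contains the conditional mean of one step. The vector field is thus tangent to this set, and solutions remain in it by Nagumo's theorem.

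The martingale parts have total variance $O(\sum_t\epsilon_t^2)=O(1/d)$, and $\mathbf G(0)\to I$ in probability. Doob's and Grönwall's inequalities prove the claim for the stopped process. They also show that the stopping probability tends to zero. ∎

Equations (7) and (8) and their initial data are invariant under permutations within groups. By uniqueness, so are their solutions.

An invariant Gram matrix is determined by the group means $v_g=k^{-1}\sum_i\theta_{gi}$. We describe it by the state

$$
X=(m,P,a),\qquad m_g=Uv_g,\qquad P_{gg'}=\langle v_g,v_{g'}\rangle-\langle m_g,m_{g'}\rangle .
$$

The state space $\{P\succeq0,\ \|m_g\|^2+P_{gg}\le1\}$ does not depend on $k$. With i.i.d. standard Gaussians $\zeta_{gi}$ and their group means $\bar\zeta_g$, the preactivations can be represented as

$$
z_{gi}=\langle v_g,x\rangle+\sqrt{\pi_g}\,(\zeta_{gi}-\bar\zeta_g),\qquad
\pi_g=\frac k{k-1}\bigl(1-\|v_g\|^2\bigr). \tag{9}
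$$

As $k\to\infty$, each $h_g$ therefore converges to its infinite-width version in every $L^p$, uniformly in $X$. In particular, $\mathcal R\to\mathcal R_\infty$ uniformly on compact sets of states.

The checkpoints lie at times of order $1/\gamma$, so we need a comparison with Eq. (3) that holds for all time.

**Lemma A.4 (Uniform Tracking).** Let $X^0(s)$ be the state of the flow (3). For every $\varepsilon>0$, there are $k_0,\gamma_0$ such that the solution of Eq. (7) satisfies $\|X(s)-X^0(s)\|\le\varepsilon$ for all $s$, whenever $k\ge k_0$ and $\gamma(\cdot)\le\gamma_0$.

*Proof.* Equation (7) reduces to $\dot X=F_k(X)+\gamma(s)Y_k(X)$. The term $Y_k$ is controlled by the entries of $\mathbf C$, so it is bounded on compact sets, uniformly in $k$.

The term $F_k$ is built from $-\mathbb E\nabla_a\ell$ and the quantities

$$
-\mathbb E\bigl[\delta_{g1}\bigl(\langle x,e\rangle-z_{g1}\langle v_g,e\rangle\bigr)\bigr],
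$$

where $e$ is a row of $U$ or a group mean. By Eq. (9), $F_k$ converges uniformly on compact sets to the field $F$ induced by $\dot a=-\nabla_a\mathcal R_\infty$ and

$$
\dot v_g=-\mathbb E\bigl[(\partial\ell/\partial h_g)\,\sigma'(z_g)\,(x-z_gv_g)\bigr].
$$

This is the flow (3). Indeed, $\nabla_{v_g}h_g=\mathbb E_\zeta[\sigma'(z_g)x-\sigma''(z_g)v_g]$, and integration by parts in $\zeta$ gives

$$
(I-v_gv_g^\top)\nabla_{v_g}h_g=\mathbb E_\zeta\bigl[\sigma'(z_g)(x-z_gv_g)\bigr].
$$

The field $F$ is locally Lipschitz by Gaussian interpolation.

At $(v^*,a^*)$, the linearization of Eq. (3) is minus a product of two positive definite matrices. This point is therefore asymptotically stable. Every state can be realized in dimension $d_0+J$, and $\|v_g-v_g^*\|^2=\|m_g-m_g^*\|^2+P_{gg}$. Hence $X^*=(m^*,0,a^*)$ is asymptotically stable for $F$.

Choose $\delta\le\varepsilon/4$ and $s_1$ so that solutions of $\dot X=F(X)$ starting within $\delta$ of $X^*$ stay within $\varepsilon/4$ of it, and are within $\delta/2$ at time $s_1$. Choose $s_0$ after which $X^0$ stays within $\delta/2$ of $X^*$.

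For large $k_0$ and small $\gamma_0$, Grönwall's inequality keeps a perturbed solution within $\delta/2$ of the unperturbed one for time $\max\{s_0,s_1\}$. This holds from the initial state and from any state within $\delta$ of $X^*$. Apply it on $[0,s_0]$ and then on consecutive intervals of length $s_1$. Each interval ends within $\delta$ of $X^*$, so the argument repeats indefinitely. ∎

Although the group means settle, the individual rows keep moving.

**Lemma A.5 (Dispersion of a Row).** At constant LR, each row of group $g$ satisfies $\|\theta_{gi}^w\|^2\simeq1-S_g$.

*Proof.* Consider vectors that are supported on the indices of group $g$ and have zero sum. A permutation-invariant matrix and its transpose act on these vectors as the same scalar.

For $\mathbf G(s)$, this scalar is $\pi_g(s)$. Denote the scalars of $\mathbf G(s,s')$, $\mathbf B$ and $\mathbf C$ by $\pi_g(s,s')$, $B_g$ and $C_g$. Note that $C_g=\frac12\mathbb E(\delta_{g1}-\delta_{g2})^2$. Equations (7) and (8) give

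$$
\dot\pi_g=-2B_g\pi_g+\gamma C_g,\qquad \partial_s\pi_g(s,s')=-B_g\,\pi_g(s,s').
$$

Eliminating $B_g$ yields

$$
\pi_g(s,s')=\sqrt{\pi_g(s)\pi_g(s')}\,\exp\Bigl(-\int_{s'}^s\frac{\gamma C_g}{2\pi_g}\Bigr).
$$

The checkpoints lie at times $t_j/\gamma$. By Lemma A.4, the state tends to $X^*$ uniformly on this window as $k\to\infty$ and $\gamma\to0$. By Eq. (9), $\pi_g\to1-\|v_g^*\|^2>0$ and $C_g/(2\pi_g)\to\omega_g$.

The limiting inner product of a row with itself at two times is $\langle v_g(s),v_g(s')\rangle+(1-1/k)\pi_g(s,s')$. At checkpoints $i$ and $j$, this tends to

$$
\|v_g^*\|^2+(1-\|v_g^*\|^2)\,e^{-\omega_g|t_i-t_j|}.
$$

Summing against $w_iw_j$ gives $1-S_g$. Since the checkpoint rows are unit vectors, their dispersion is $1-\|\theta_{gi}^w\|^2\simeq S_g$. ∎

**Proof of Theorem 4.2.** Put $c=\sqrt{1-q}$. The convergence in Definition 3.2 holds along all sequences. It is therefore uniform and applies to random vectors independent of $Q$.

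Quantization multiplies inner products with the rows of $U$ by $c$. By conditioning on one row at a time, it multiplies inner products between distinct rows by $c^2$. Both statements hold up to $o_{\mathbb P}(1)$. Thus it maps an invariant state as follows:

$$
(m,P,a)\mapsto\bigl(cm,\;c^2P+(q/k)I,\;a\bigr). \tag{10}
$$

Part (ii) follows from Eq. (10), Lemmas A.3 and A.4, and the uniform convergence $\mathcal R\to\mathcal R_\infty$.

For (i), Lemma A.3 shows that the averaged rows have an invariant limiting Gram matrix. Their group means are convex combinations of vectors that tend to $v_g^*$. By Lemma A.5, normalization divides these means by $\sqrt{1-S_g}>0$. Equation (10) then gives the stated loss.

Finally, the uniform kernel on $M$ widely spaced checkpoints has $S_g$ arbitrarily close to $(1-\|v_g^*\|^2)(1-1/M)$. The last checkpoint alone has $S_g=0$. For large $M$, any continuous path between these two kernels passes through $S_g=q$. The LNWA family of Wang et al. (2026) is one such path. ∎

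### A.3 The bit threshold

**Proof of Theorem 4.3.** Let $\Phi(t)=\sum_{j\ge1}\sigma_j^2t^j$. By Mehler's formula, the infinite-width excess loss is

$$
\tfrac12\bigl[\Phi(\|v\|^2)-2\Phi(\rho\langle u,v\rangle)+\Phi(\rho^2)\bigr].
$$

At $v=mu$ this equals $\Psi(m)$, and Eq. (3) becomes

$$
\dot m=(1-m^2)\sum_{j\ge1}j\sigma_j^2m^{j-1}(\rho^j-m^j),\qquad m(0)=0 .
$$

Since $\sigma_1\ne0$, the right side is positive on $[0,\rho)$, and it vanishes at $\rho$. Hence $m(s)$ increases to $\rho$.

The Hessian at $v^*=\rho u$ is $\Phi'(\rho^2)I+\rho^2\Phi''(\rho^2)uu^\top\succ0$. Also, $h-y$ is not almost surely zero, because $y$ is random given $x$. This verifies Assumption 4.2.

Parts (i) and (ii) now follow from Theorem 4.2 and its proof. Here we use that $\Psi$ decreases on $[0,\rho]$ and that $1-\sqrt{1-q}\ge q/2$.

For (iii), consider any network with normalized rows, and set $\mu_j=k^{-1}\sum_i\langle\theta_i,u\rangle^j$. Conditioning on $\langle u,x\rangle$ and applying Jensen's inequality gives

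$$
\mathcal E(\theta)\ge\frac12\sum_{j\ge1}\sigma_j^2(\rho^j-\mu_j)^2=:\bigl\|(\rho^j-\mu_j)_j\bigr\|_\sigma^2 . \tag{11}
$$

Quantization replaces $\mu_j$ by $c^j\mu_j+o_{\mathbb P}(1)$, where $c=\sqrt{1-q}$. This also holds in $\|\cdot\|_\sigma$, since $|\mu_j|\le1$ and $\sum_j\sigma_j^2<\infty$. The triangle inequality gives

$$
\|(\rho^j-c^j\mu_j)_j\|_\sigma\ge\|(\rho^j-c^j\rho^j)_j\|_\sigma-\|(\rho^j-\mu_j)_j\|_\sigma .
$$

Applying Eq. (11) before and after quantization proves (iii).

For (iv), we may assume $\sqrt{1-4^{-b}}<\rho$, since otherwise the bound is zero. Fix $t$ strictly between these two numbers. By Eq. (2) and a union bound, with probability tending to one, every normalized codeword $e$ has $|\langle e,u\rangle|\le t$. Then $\mu_j\le t^j<\rho^j$ for all $j$, and Eq. (11) gives $\mathcal E(\theta)\ge\Psi(t)$. Let $t$ decrease to $\sqrt{1-4^{-b}}$. ∎

### A.4 Models of fixed size

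**Proof of Theorem 4.4.** Translate so that $\theta^*=0$. Take the ball small enough that, for small $q$, both $\mathcal R$ and $\mathcal R_q$ are $\mu$-strongly convex on it. We may also assume that the gradient noise has variance bounded below on the ball.

*Part (i).* Taylor expansion gives $\nabla\mathcal R_q(0)=q\chi/2+o(q)$. Uniformly for $\|\theta\|=O(q)$, we therefore have

$$
\mathcal R_q(\theta)-\mathcal R_q(0)=\frac q2\chi^\top\theta+\frac12\theta^\top H\theta+o(q^2). \tag{12}
$$

By strong convexity, the minimizer has norm $O(q)$. Minimizing Eq. (12) proves (i).

*Part (ii).* Projection does not increase the norm. Expanding one step and applying Young's inequality gives

$$
\mathbb E\bigl[\|\theta_{t+1}\|^4\mid\theta_t\bigr]\le(1-4\mu\eta_t)\|\theta_t\|^4+C\eta_t^2\|\theta_t\|^2+C\eta_t^4\le(1-2\mu\eta_t)\|\theta_t\|^4+C\eta_t^3 . \tag{13}
$$

Projection acts only near the boundary, so it changes an update by $O(\eta_t\|\theta_t\|^4)$.

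For a bounded function $\varphi$, the time average of $\mathbb E[\varphi(\theta_{t+1})\mid\theta_t]-\varphi(\theta_t)$ tends to zero almost surely, by the martingale strong law. Let $\langle\cdot\rangle$ denote expectation under any limit point of the empirical distributions of the iterates. We apply this fact to three functions.

Taking $\varphi=\|\theta\|^4$ gives $\langle\|\theta\|^4\rangle=O(\eta^2)$.

Taking $\varphi=\theta\theta^\top$ shows that $\Sigma=\langle\theta\theta^\top\rangle$ satisfies

$$
H\Sigma+\Sigma H=\eta\kappa H+O(\eta^{3/2}),\qquad\text{hence}\qquad \Sigma=SI+O(\eta^{3/2}).
$$

Taking $\varphi=\theta$ gives $\langle\nabla\mathcal R\rangle=O(\eta^2)$. Expanding the gradient to second order then yields

$$
\bar\theta=\langle\theta\rangle=-\frac S2H^{-1}\chi+O(\eta^{3/2}).
$$

Substitution into Eq. (12) proves (ii). Substitution into $\operatorname{Tr}\nabla^2\mathcal R$ and $\mathcal R$ gives the two statements that follow the theorem.

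*Part (iii).* Write

$$
\theta_{t+1}=(I-\eta_tH)\theta_t-\eta_t\xi_t+\eta_tR_t,
$$

where $\xi_t$ is the centered gradient noise and $\|R_t\|\le C\|\theta_t\|^2$. Unrolling gives $\theta_T=Z+Y$. Here $Z$ collects the terms in $\xi_t$, and $Y$ collects the terms in $\theta_0$ and $R_t$.

Let $s_t=\sum_{j=t}^{T-1}\eta_j$ be the remaining time. We have $\mathbb EZ=0$. Orthogonality of martingale increments gives, for some constants $c,C_1>0$,

$$
\mathbb E\|Z\|^2\ge c\sum_t\eta_t^2e^{-C_1s_t}.
$$

Iterating Eq. (13) gives

$$
\mathbb E\|\theta_t\|^4\le Ce^{-2\mu(s_0-s_t)}+C\sum_{j<t}\eta_j^3e^{-2\mu(s_j-s_t)} .
$$

Since $\sum_t\eta_te^{-\mu s_t}\le C$, Cauchy–Schwarz and an exchange of sums give

$$
\mathbb E\|Y\|^2\le Ce^{-2\mu s_0}+C\sum_t\eta_te^{-\mu s_t}\,\mathbb E\|\theta_t\|^4\le Ce^{-\mu s_0}+C\sum_j\eta_j^3e^{-\mu s_j}.
$$

The first term is $o(q^2)$, because $s_0\ge\log^2(1/q)$. In the sum, the indices with $e^{C_1s_j}\le q^{-1/2}$ contribute at most $C\sqrt q\,\mathbb E\|Z\|^2$. The other indices contribute at most $Cq^{2+\mu/(2C_1)}$.

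Put $x=(\mathbb E\|\theta_T\|^2)^{1/2}$. Using $Z=\theta_T-Y$, we obtain

$$
\|\mathbb E\theta_T\|\le(\mathbb E\|Y\|^2)^{1/2}\le o(1)\,x+o(q).
$$

Strong convexity and $\nabla\mathcal R_q(0)=O(q)$ now give

$$
\mathbb E\,\mathcal R_q(\theta_T)-\mathcal R_q(0)\ge\frac\mu2x^2-o(q)\,x-o(q^2)\ge-o(q^2),
$$

uniformly over the schedules. Together with (i), this proves (iii). ∎

## B Key Assumptions and Limitations

### B.1 Assessment of the assumptions

Assumption 4.1 does not require the weights to be random or close to initialization. The separation in Corollary 4.1 additionally needs $D$ to be bounded away from zero. This fails for linear networks, which have no bias to cancel.

The following example satisfies both conditions at any depth, with $p=\infty$. Take the softplus activation, doubly stochastic $W_l$, and $a=\mathbf 1$. Take inputs with bounded entries and $x_\mu^\top x_{\mu'}/n=\mathbf 1\{\mu=\mu'\}$, and let the labels be the network's outputs. The preactivations are bounded, and the entries of each $\beta_l$ lie between two positive constants. The first layer alone bounds $\Theta$ from below. All terms in Eq. (4) are nonnegative, and those with $m=l=1$ bound $D(x_\mu)$ from below.

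Assumption 4.2 says that the trained rows retain a random component. Some such condition is necessary, since the threshold $b^*$ diverges as $\rho\to1$. We verified the assumption only for the model of Section 4.3.

### B.2 Limitations

None of the theorems covers transformers trained with AdamW, and we report no experiments. Theorem 4.1 uses injected isotropic noise and a fixed number of examples. Theorems 4.2 and 4.3 use Gaussian inputs and let the input dimension grow before the width.

The wide limits remove the zero-mean part of the quantization error, which averaging does not cancel. Theorem 4.4 keeps that part, and there the gain is of second order, for QAT as well as for averaging.

The lower bounds for schedules restrict the peak LR and the duration as stated. Outside these ranges, Theorem 4.3(iii) still applies to any run that ends with an accurate full-precision model.

Finally, the lower bounds concern the quantizers of Section 3. Methods that refit the network after rounding, or that code several rows jointly, may remove the same bias by other means.
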